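\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rea}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}

\begin{document}

\title{Exact posterior contraction exponents for a priori truncated\\
normalized completely random measure mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A normalized completely random measure can be made finite by keeping only its jumps above a threshold $\eps$, which is fixed or given a prior. We determine the effect of this truncation on density estimation. For every nonincreasing L\'evy intensity satisfying mild support and moment conditions, and every fixed prior on $\eps\in[0,1]$, we obtain the exact worst-case exponent of Hellinger posterior contraction. The result covers Gaussian location mixtures, for light-tailed $\beta$-smooth densities on $\Rea^d$, and univariate conjugate location-scale mixtures, for a class of normal mixture densities.

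There are two applications. In the first the threshold is deterministic. For exponentially tempered intensities, including that of the Dirichlet process, any fixed $\eps>0$ gives location mixtures the exponent $\beta/(4\beta+d)$ instead of the minimax $\beta/(2\beta+d)$, in total variation too. Capping the intensity below $\eps$, instead of cutting it, removes the loss. In the second the threshold is random. For the normalized generalized gamma process with index $\sigma$ and $\beta>d/(2\sigma)$, a uniform prior on $\eps$ has the best exponent among all fixed priors on $\eps$, and its Hellinger exponent is strictly better than that of the process being approximated.

\vskip6pt
\noindent{\bf Keywords}: Bayesian nonparametric mixture models \textbullet\ normalized completely random measure \textbullet\ a priori truncation \textbullet\ posterior contraction \textbullet\ lower bounds
\end{abstract}

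\section{Introduction}

Normalized completely random measures (Regazzini et al., 2003; James et al., 2009) are among the main alternatives to the Dirichlet process as mixing measures. They have infinitely many atoms, and so they are often truncated. Argiento et al.\ (2015, 2016) proposed to delete from the prior all unnormalized jumps below a threshold $\eps$. The resulting $\eps$-NormCRM has finitely many atoms, admits a simple blocked Gibbs sampler, and converges in law to the original process as $\eps\to0$. Argiento et al.\ (2015) fix $\eps$ at a small value and point out that it could instead be given a prior, possibly at a much higher computational cost. Convergence in law does not tell whether the truncated model learns as well as the original one, or whether a prior on $\eps$ is worth its cost.

Most analyses of truncation bound the distance between two priors, or between two prior predictive laws; see Ishwaran and James (2001), Campbell et al.\ (2019), Lee et al.\ (2019) and Nguyen et al.\ (2020). On the frequentist side, nearly minimax adaptive rates are known for Dirichlet process mixtures, and for finite mixtures whose weights have a prior that is thick over the whole simplex (Kruijer et al., 2010; Shen et al., 2013). The weights of an $\eps$-NormCRM need not have this property. Scricciolo (2014) studies untruncated Pitman--Yor and normalized inverse-Gaussian mixtures under $L^p$ losses. Recently Ascolani (2026) showed that, for data from a finite location mixture, a stick-breaking truncation of the Dirichlet process with enough components keeps the rates of the full model. These results suggest that truncation is harmless for density estimation.

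In this work we show that the threshold can change the power of $n$ in the contraction rate, in either direction, and we compute that power. The mechanism is as follows. If $k$ atoms must share a small total weight $t$, as happens in the tail of a density, the unnormalized measure needs a total mass of at least $k\eps/t$. Under a tempered intensity this is exponentially unlikely. A lower threshold relaxes the constraint, but it creates many small atoms, which must then be removed from regions without data. A single function, defined in \eqref{eq:R}, balances these costs. Under assumption (A) below, it determines the worst-case exponent for every nonincreasing intensity and every prior on $\eps\in[0,1]$ that does not depend on $n$. No regular variation is needed. Table~\ref{tab} lists the values for the usual intensities, with the untruncated process as a benchmark.

\begin{table}[h]
\centering
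\caption{Exponent $\alpha$ of the worst-case Hellinger rate $n^{-\alpha}$ of Gaussian location mixtures over the classes $\calF_\beta$ of Section~\ref{sec:prel}. ``Minimax'' stands for $\beta/(2\beta+d)$. The intensities are defined in Section~\ref{sec:det}.}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|ccc}
Intensity & fixed $\eps>0$ & uniform prior on $\eps$ & $\eps=0$\\ \hline
gamma; Bessel with $\omega>1$ & $\frac{\beta}{4\beta+d}$ & minimax & minimax\\
generalized gamma, $\beta\le d/(2\sigma)$ & $\frac{\beta}{4\beta+d}$ & minimax & minimax\\
generalized gamma, $\beta> d/(2\sigma)$ & $\frac{\beta}{4\beta+d}$ & $\frac{\beta(1+\sigma)}{2\beta(1+2\sigma)+d\sigma}$ & $\frac1{2+2\sigma}$\\
stable; Bessel with $\omega=1$ & minimax & minimax & minimax\\ \hline
\end{tabular}
\end{table}

Our function plays the role that the concentration function plays for Gaussian priors (van der Vaart and van Zanten, 2008; Castillo, 2008). The passage from prior probabilities to posterior rates uses known ideas: the prior mass method of Ghosal et al.\ (2000), the bracketing argument of Wong and Shen (1995), the moment matching of Ghosal and van der Vaart (2001), and the lower bound device of Castillo (2008), which goes back to Barron. What is new is a pair of matching prior bounds, uniform in the threshold, and the description of the mixing measures that can fit a smooth density and its tail at once.

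The paper is organized as follows. Section~\ref{sec:prel} fixes the models. Section~\ref{sec:prior} proves the two prior bounds, and Section~\ref{sec:post} derives the general formula (Theorem~\ref{th:main}). Section~\ref{sec:det} treats deterministic thresholds and a modified truncation that is rate adaptive. Section~\ref{sec:rand} treats random thresholds and finds the threshold that the posterior selects at the least favorable densities. Section~\ref{sec:disc} discusses the limits of the results. Some approximation details are in the Appendix.

\section{Preliminaries on $\eps$-NormCRM mixtures}
\label{sec:prel}

Let $P_0$ be a nonatomic probability on a Euclidean parameter space $\Theta$. Let $\rho$ be a L\'evy intensity on $(0,\infty)$, into which the mass parameter $\kappa$ is absorbed. Throughout we assume:
\begin{itemize}
\item[(A)] $\rho$ is nonincreasing, $\rho(3)>0$, $\int_0^\infty\rho(s)ds=\infty$, and $\int_0^\infty\min(s,s^\nu)\rho(s)ds<\infty$ for some $\nu\in(0,1]$.
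\end{itemize}
The threshold $\eps$ has a prior $\pi$ on $[0,1]$, possibly a point mass. Normalization removes a common scale from the jumps, so the numbers $1$ and $3$ only say that thresholds are bounded and lie well inside the support of $\rho$.

Put $\Lambda_s=\int_s^\infty\rho(x)dx$. Given $\eps>0$, the $\eps$-NormCRM is
\begin{equation}\label{eq:P}
P=\frac{\mu}{\mu(\Theta)},\qquad \mu=\sum_{j=0}^{N_\eps}J_j\delta_{\tau_j}.
\end{equation}
Here $N_\eps$ is Poisson with mean $\Lambda_\eps$, the $J_j$ have density $\rho\,\mathbb I_{(\eps,\infty)}/\Lambda_\eps$, the $\tau_j$ have law $P_0$, and all are independent. Omitting the term $j=0$ gives a completely random measure $\mu^\circ$ with intensity $\rho(s)\mathbb I_{(\eps,\infty)}(s)ds\,P_0(d\tau)$. For $\eps=0$ we let $\mu=\mu^\circ$ be the untruncated measure, with $J_0=0$, and call its total mass $T$. In every case $\E(P)=P_0$.

Let $\phi_h$ be the $\mathcal N(0,h^2I)$ density on $\Rea^d$. We consider two priors $\Pi$ for the density $f$ of the data.
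\begin{itemize}
\item \emph{Location model.} Here $f(y)=\int\phi_h(y-z)P(dz)$. The variable $h^{-d}$ has a gamma law and is independent of $(\eps,P)$. The measure $P_0$ has a density bounded below by $b_1\e^{-b_2|z|^2}$, with $b_1,b_2>0$.
\item \emph{Location-scale model.} Here $d=1$ and $f(y)=\int\phi_h(y-z)P(dz,dh)$. Under $P_0$ the pair $(z,h^2)$ is normal inverse-gamma, with fixed hyperparameters.
\end{itemize}

The data $Y=(Y_1,\dots,Y_n)$ are iid from $f_0$, with expectation $\E_0$. We write $F$ and $F_0$ for the probabilities with densities $f$ and $f_0$, and $d_H(f,f_0)=\|\sqrt f-\sqrt{f_0}\|_2$. Then $\|f-f_0\|_1\le2d_H(f,f_0)$ and, for any Borel set $B$,
\begin{equation}\label{eq:hell}
\big(\sqrt{F(B)}-\sqrt{F_0(B)}\big)^2\le\int_B(\sqrt f-\sqrt{f_0})^2,\qquad F(B)\le2F_0(B)+2d_H^2(f,f_0).
\end{equation}

For $0<\beta<\infty$ and $L\ge1$, let $\calF_\beta(L)$ be the set of densities $f_0\le L$ such that $F_0(|y|>x)\le L\exp(-x^{1/L}/L)$ for all $x>0$, and
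\begin{equation}\label{eq:class}
\text{for each }h\in(0,1]\text{ there is a probability }G\text{ with }d_H(f_0,\phi_h*G)\le Lh^\beta .
\end{equation}
Condition \eqref{eq:class} holds, for some $L$, on the usual locally H\"older classes. Precisely, let $\underline\beta$ be the largest integer strictly below $\beta$. Suppose that $|D^jf_0(x+y)-D^jf_0(x)|\le M(x)\e^{\tau|y|^2}|y|^{\beta-\underline\beta}$ for $|j|=\underline\beta$. Suppose also that, for some $\eta>0$, the functions $(M/f_0)^{(2\beta+\eta)/\beta}$ and $(|D^jf_0|/f_0)^{(2\beta+\eta)/|j|}$, $1\le|j|\le\underline\beta$, are $F_0$-integrable. Then \eqref{eq:class} follows from Theorem~3 of Shen et al.\ (2013).

The class $\calF_\infty(L)$ is defined in the same way, with \eqref{eq:class} replaced by $f_0=\phi_{1/L}*G$ for some $G$. We put $\calF_\beta=\bigcup_L\calF_\beta(L)$; every finite normal mixture belongs to $\calF_\infty$. \emph{In the location-scale model we only consider $\beta=\infty$.} Formulas at $\beta=\infty$ are read as limits.

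The \emph{contraction exponent} $\alpha_\beta$ is the supremum of the real numbers $\alpha$ such that
\[
\sup_{f_0\in\calF_\beta(L)}\E_0\,\Pi\big(d_H(f,f_0)>n^{-\alpha}\mid Y\big)\to0\qquad\text{for every }L .
\]
For any prior, $\alpha_\beta$ is at most the minimax exponent $\beta/(2\beta+d)$; see the Appendix. The positive constants $C$ and $c$ may change from line to line. They never depend on $n$, $k$, $\eps$ or $\pi$, except in Sections~\ref{sec:det} and~\ref{sec:rand}, where the choice of threshold is specified.

\section{Prior concentration of the $\eps$-NormCRM}
\label{sec:prior}

Small and large jumps enter our bounds through the functions
\[
\psi_\eps(u)=\int_\eps^\infty(1-\e^{-us})\rho(s)ds,\qquad H(x)=-\log\Prob(T>x).
\]
Since $\rho$ has infinite mass, $T$ has no atoms. Hence $H$ is continuous and nondecreasing, with limits $0$ and $\infty$. For $n>0$ and $k\ge1$ define
\begin{equation}\label{eq:R}
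R_\eps(n,k)=\inf_{u>0}\Big\{\psi_\eps(u)+k\eps u+kH\Big(\frac n{ku}\Big)\Big\},\qquad
R(n,k)=-\log\int\e^{-R_\eps(n,k)}\pi(d\eps).
\end{equation}
As with the auxiliary variable of James et al.\ (2009), $n/u$ stands for the total mass. The three terms are the costs of suppressing unwanted small jumps, of rounding $k$ jumps up to $\eps$, and of producing mass $n/u$ in $k$ equal parts. Monotonicity of $H$ and Jensen's inequality give
\begin{equation}\label{eq:sub}
R(n,k')\le(k'/k)R(n,k),\qquad k'\ge k .
\end{equation}

The first proposition shows that these costs cannot be avoided.

\begin{proposition}\label{prop:up}
Let $B_1,\dots,B_k$ be disjoint Borel sets, let $A$ be a Borel set with $P_0(A)=p$, and let $c_0,t>0$. Let $E$ be the event that
\begin{itemize}
\item[(a)] $P(B_j)>c_0/k$ for at least $k/2$ indices $j$;
\item[(b)] $P$ has at least $k/2$ atoms in $A$;
\item[(c)] $P(A)\le t$.
\end{itemize}
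Then, for every $m>0$ and $\eps\in[0,1]$,
\[
\Pi(E\mid\eps)\le C\exp\{k+2mt/c_0-pR_\eps(m,k)/8\}.
\]
The same bound holds for $\Pi(E)$ with $R$ in place of $R_\eps$.
\end{proposition}

\begin{proof}
Fix $\eps$. By continuity there is a $u>0$ at which $\psi_\eps(u)+k\eps u$ and $kH(m/(ku))$ take a common value $V$. Then $V\ge R_\eps(m,k)/2$. Put $x=m/(c_0u)$, and let $E^\circ$ be the event that $\mu^\circ\neq0$ and its normalization satisfies (a)--(c).

On $E^\circ\cap\{\mu^\circ(\Theta)\ge x\}$, at least $k/2$ of the variables $\mu^\circ(B_j)$ exceed $m/(ku)$. They are independent and stochastically smaller than $T$. This event therefore has probability at most $2^k\e^{-V/2}$.

On $E^\circ\cap\{\mu^\circ(\Theta)<x\}$, conditions (b) and (c) give $k\eps u/2\le u\mu^\circ(A)\le mt/c_0$. So this event is empty unless $k\eps u\le2mt/c_0$. In that case Markov's inequality bounds its probability by
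\[
\e^{mt/c_0}\,\E\,\e^{-u\mu^\circ(A)}=\e^{mt/c_0-p\psi_\eps(u)}\le\e^{3mt/c_0-pV}.
\]
Thus $\Prob(E^\circ)\le2^{k+1}\exp\{3mt/c_0-pR_\eps(m,k)/4\}$.

For $\eps>0$, the law of $\mu$ has density $N/\Lambda_\eps$ with respect to that of $\mu^\circ$, where $N$ is the number of atoms. The second moment of this density is $1+1/\Lambda_\eps\le1+1/\Lambda_1$. By the Cauchy--Schwarz inequality, $\Pi(E\mid\eps)\le C\,\Prob(E^\circ)^{1/2}$, which also holds for $\eps=0$. This proves the first bound. The second follows from Jensen's inequality, since $p/8\le1$.
\end{proof}

Conversely, up to logarithmic factors, the same costs suffice for $P$ to dominate any prescribed vector of $k$ weights.

\begin{proposition}\label{prop:low}
Let $n\ge2$, $1\le k\le n^2$ and $\ell\ge\log n$. Consider at most $k$ disjoint Borel sets $B_j$ with $P_0(B_j)\ge\e^{-\ell}$, and positive weights $w_j$ that sum to one. Then
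\[
\E\Big[\min_j\big(P(B_j)/w_j\big)^n\Big]\ge\exp\{-C\ell^2(k+R(n,k))\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: an efficient jump size.} Put $q(s)=1+\log_+(1/\rho(s))$. We claim that for every $y>0$ there is an $s\ge2$ with
\begin{equation}\label{eq:size}
(2+y/s)\,q(s+1)\le C(1+H(y))\log(4+y).
\end{equation}
For $y<4$ take $s=2$. For $y\ge4$ let $D=\inf_{3\le s\le y}yq(s)/s$, so that $D\le q(y)$ and $D\le yq(3)/3$. By (A), $\Lambda_y\le M\rho(y)+CM^{-\nu}$ for all $M\ge1$. Optimizing over $M$ gives $\Lambda_y\le C\e^{-cq(y)}\le C\e^{-cD}$.

Now let $\vartheta=1/\log y<1$ and $\lambda=\vartheta D/y\le q(3)/3$. On $[3,y]$ we have $\lambda s\le\vartheta q(s)$, and hence $\e^{\lambda s}\rho(s)\le\e\{\rho(s)+\rho(s)^{1-\vartheta}\}$. H\"older's inequality gives $\int_3^y\rho^{1-\vartheta}\le y^\vartheta\Lambda_3^{1-\vartheta}\le C$. Therefore $\int_0^y(\e^{\lambda s}-1)\rho(s)ds\le C$. Applying Chernoff's bound to the sum of the jumps below $y$, we get
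\[
\e^{-H(y)}\le\Lambda_y+C\e^{-\lambda y}\le C\e^{-cD/\log y}.
\]
So $D\le C(1+H(y))\log y$. Choose $s+1\in[3,y]$ with $yq(s+1)/(s+1)\le2D$. As $2+y/s\le4y/(s+1)$, the claim follows.

\emph{Step 2: planting the atoms.} Fix $\eps$ and $u\in[1,n]$. Put $x=n/u$ and $y=x/k$, and take $s$ as in \eqref{eq:size}. Define
\[
v_j=\max(xw_j,\eps),\qquad m_j=\lceil v_j/s\rceil,\qquad I_j=\big(v_j/m_j,\ v_j/m_j+n^{-3}\big].
\]
If $m_j\ge2$, then $v_j/m_j>s/2\ge1$. Hence $I_j\subset(\eps,s+1]$ for every $j$. The sum $m=\sum_jm_j$ satisfies $m\le k(2+y/s)\le3n^2$.

The Poisson process defining $\mu^\circ$ gives each set $I_j\times B_j$ an intensity of at least $\lambda_0=n^{-3}\e^{-q(s+1)-\ell}\le1$. Write it as a superposition of two independent Poisson processes, the first living on these sets and having intensity exactly $\lambda_0$ on each. Let $T'$ be the sum of the jumps of the second. Let $\Omega$ be the event that the first has exactly $m_j$ points in $I_j\times B_j$, for every $j$. By \eqref{eq:size},
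\[
\Prob(\Omega)\ge\big(\lambda_0/(\e m)\big)^m\ge\e^{-C\ell mq(s+1)}\ge\exp\{-C\ell^2k(1+H(y))\}.
\]
On $\Omega$ we have $\mu(B_j)\ge xw_j$ and $\mu(\Theta)\le x+k\eps+3/n+T'+J_0$. Consequently, on $\Omega$,
\[
\min_j\big(P(B_j)/w_j\big)^n\ge\big(x/\mu(\Theta)\big)^n\ge\exp\{-k\eps u-3-uT'-uJ_0\}.
\]

\emph{Step 3: the remaining jumps.} The event $\Omega$ and the variables $T'$ and $J_0$ are independent, and $\E\,\e^{-uT'}\ge\e^{-\psi_\eps(u)}$. For $\eps>0$, the intensity $\rho$ gives mass at least $\rho(2)/u$ to $(\eps,\eps+1/u]$, and at most $\Lambda_{1/u}\le Cu$ to its right. Hence $\E\,\e^{-uJ_0}\ge cu^{-2}\e^{-\eps u}$. Given $\eps$, the expectation in the statement is thus at least
\[
\exp\big\{-C\ell^2\big(k+\psi_\eps(u)+k\eps u+kH(n/(ku))\big)\big\}.
\]
Restricting the infimum in \eqref{eq:R} to $[1,n]$ increases it by at most $Ck$: replace any $u<1$ by $1$ and any $u>n$ by $n$. We optimize over $u$ and integrate over $\eps$, using Jensen's inequality with $C\ell^2\ge1$.
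\end{proof}

\section{Posterior contraction of $\eps$-NormCRM process mixtures}
\label{sec:post}

The candidate rate $\delta_n$ is defined, with $k$ ranging over the integers, by
\begin{equation}\label{eq:delta}
\delta_n^2=\min_{1\le k\le n}\Big\{k^{-2\beta/d}+\frac{k+R(n,k)}n\Big\}\quad(\beta<\infty),\qquad
\delta_n^2=\frac{1+R(n,1)}n\quad(\beta=\infty).
\end{equation}

\subsection{Upper bound}

The next two propositions hold uniformly over $f_0\in\calF_\beta(L)$ and over $\pi$. In particular, $\pi$ may depend on $n$. Let $M=(\log n)^{2L}$ and $Q=[-M,M]^d$. For large $n$ we have $F_0(Q^c)\le n^{-2}$, so all observations lie in $Q$ with probability at least $1-1/n$.

\begin{proposition}\label{prop:ev}
There is a $C\ge1$ such that, with $Z_n=n\delta_n^2(\log n)^C$ and for all large $n$,
\[
\int\prod_{i=1}^n\frac{f(Y_i)}{f_0(Y_i)}\,d\Pi\ge\e^{-Z_n}
\]
with probability at least $1-2/n$. Consequently, for any events $E_n$ concerning the parameters of the model,
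\begin{equation}\label{eq:rem}
\Pi(E_n)\le\e^{-2Z_n}\quad\Longrightarrow\quad\E_0\,\Pi(E_n\mid Y)\to0 .
\end{equation}
\end{proposition}

\begin{proof}
If $\beta<\infty$, let $k$ attain the minimum in \eqref{eq:delta} and put $h=k^{-1/d}$. If $\beta=\infty$, let $k=1$ and $h=1/L$. Take $G$ from the definition of the class.

Move the mass of $G$ outside $2Q$ to a corner of $2Q$. This changes $\phi_h*G$ by at most $n^{-3}$ on $Q$. Discretize the result by Lemma~\ref{lem}(a) in the Appendix, and mix it, with weight $1/n$, with the uniform law on $h\mathbb Z^d\cap2Q$. We obtain a density $g=\sum_jw_j\phi_h(\cdot-z_j)$ with at most $k'=k(\log n)^C$ atoms, all in $2Q$, such that
\[
g\ge n^{-2}\quad\text{and}\quad g\ge(1-1/n)\,\phi_h*G-2n^{-3}\qquad\text{on }Q .
\]
The second inequality gives $\int\sqrt{f_0g}\ge\int\sqrt{f_0\,(\phi_h*G)}-3/n$. Hence $d_H^2(f_0,g)\le C\delta_n^2$.

Put $\lambda=1/\log n$. For $x\ge n^{-3}$,
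\[
x^{-\lambda}\le1-\lambda(x-1)+C(\sqrt x-1)^2 .
\]
For $x\ge1/4$ this is Taylor's formula in $\sqrt x$, and for $x<1/4$ it holds because $x^{-\lambda}\le\e^3$. Apply it to $x=g/f_0$ on $S=Q\cap\{f_0>0\}$. By \eqref{eq:hell},
\[
\int_Sf_0\,(f_0/g)^\lambda\le1+\int_{S^c}g+Cd_H^2(f_0,g)\le1+C\delta_n^2 .
\]
By Markov's inequality, with probability at least $1-2/n$ all observations lie in $Q$ and
\begin{equation}\label{eq:g}
\prod_ig(Y_i)/f_0(Y_i)\ge\exp\{-(Cn\delta_n^2+\log n)\log n\}.
\end{equation}

Let $B_j$ be the cell that contains $z_j$ in a grid of mesh $n^{-4}$; when several atoms share a cell, we add their weights. Let $I=[h,h(1+n^{-4})]$. For $z\in B_j$, $h'\in I$ and $y\in Q$ we have $\phi_{h'}(y-z)\ge\e^{-1/n}\phi_h(y-z_j)$. In the location model we restrict the bandwidth to $I$, which has prior probability at least $\e^{-C(k+\log n)}$. In the location-scale model we replace $B_j$ by $B_j\times I$. In both cases $P_0(B_j)\ge\exp\{-(\log n)^C\}$, and
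\[
f\ge\e^{-1/n}\,g\,\min_jP(B_j)/w_j\qquad\text{on }Q .
\]
The first assertion now follows from Proposition~\ref{prop:low}, applied with $k'$, together with \eqref{eq:sub} and \eqref{eq:g}. By Fubini's theorem it implies $\E_0\Pi(E_n\mid Y)\le2/n+\e^{Z_n}\Pi(E_n)$, which gives \eqref{eq:rem}.
\end{proof}

\begin{proposition}\label{prop:rate}
There is a $C$ such that $\E_0\,\Pi\big(d_H(f,f_0)>\delta_n(\log n)^C\mid Y\big)\to0$.
\end{proposition}

\begin{proof}
We may assume $Z_n\log n\le n$, since $d_H\le\sqrt2$. Put $h_0=(Z_n\log n)^{-1/d}$. In the location model, $\Pi(h<h_0)\le\e^{-2Z_n}$ for large $n$. In the location-scale model,
\[
\E\int_{h<h_0}h^{-1}dP=\int_{h<h_0}h^{-1}dP_0\le C\e^{-c/h_0^2}.
\]
So, outside an event of prior probability at most $\e^{-2Z_n}$, the components with $h<h_0$ contribute at most $n^{-3}$ to $f$. By \eqref{eq:rem} we may discard these exceptional events.

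By Lemma~\ref{lem}(b), the remaining densities fall into at most $\e^D$ classes of uniform diameter at most $2n^{-3}$ on $Q$, where $D=Z_n(\log n)^C$. Let $n\delta^2=8D$. From each class that meets $\{d_H(f,f_0)>\delta\}$ choose an $f_j$ in the intersection, and put $\bar f_j=f_j+2n^{-3}$. Then $\bar f_j$ dominates its class on $Q$, and $\int_Q(f_0\bar f_j)^{1/2}\le1-\delta^2/2+1/n$. By Markov's inequality, the probability that all observations lie in $Q$ and $\prod_i\bar f_j(Y_i)/f_0(Y_i)>\e^{-4D}$ for some $j$ is at most $\e^{1-D}$. Together with Proposition~\ref{prop:ev}, this shows that these classes have posterior mass at most $\e^{Z_n-4D}$ with probability tending to one.
\end{proof}

\subsection{Lower bound and the exact exponent}

We now construct densities that can be fitted only on events of the kind in Proposition~\ref{prop:up}.

\begin{proposition}\label{prop:geo}
For every $\zeta>0$ there are $f_0\in\calF_\beta$ and $c_0>0$ with the following property. Fix $\alpha_1,\alpha_2\in(0,1]$. If $\beta<\infty$, fix $0<\xi<\alpha_1/\beta$ and put $k=\lceil n^\xi\rceil^d$. If $\beta=\infty$, put $k=1$. For all large $n$, the event
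\begin{equation}\label{eq:ball}
\big\{\|f-f_0\|_1\le2n^{-\alpha_1},\ d_H(f,f_0)\le n^{-\alpha_2}\big\}
\end{equation}
is contained in an event $E$ of Proposition~\ref{prop:up} with $t=n^{-2\alpha_2+\zeta}$ and $p\ge n^{-\zeta}$.
\end{proposition}

\begin{proof}
Let $v\in(0,1)$ be small, depending only on $\zeta$ and $P_0$.

\emph{The case $\beta<\infty$.} Take
\begin{equation}\label{eq:f0}
f_0(y)\propto\phi_v(y)\Big(1+\sum_{j\ge1}a_j\cos(2^jy_1)\Big),\qquad a_j=\frac{2^{-j\beta}}{4j^2}.
\end{equation}
The Appendix checks that $f_0\in\calF_\beta$. Since $\sum a_j<1/2$, we have $\phi_v/3\le f_0\le3\phi_v/2$.

We first bound the bandwidth. The Fourier transform of $\phi_v$ is positive, so $\int f_0(y)\cos(2^jy_1)dy\ge a_j/3$. The same integral for $f$ is at most $\exp(-4^jh^2/2)$. Take the largest $j$ with $a_j\ge9n^{-\alpha_1}$. On \eqref{eq:ball} we get $\exp(-4^jh^2/2)\ge n^{-\alpha_1}$, that is, $h\le n^{-\alpha_1/\beta+o(1)}$. Hence the mass of $\phi_h$ outside the ball of radius $k^{-1/d}/4$ is smaller than any power of $n$.

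Next consider a unit cube on which $f_0\ge q$, where $q\ge2^{d+3}n^{-2\alpha_2}$. Divide it into $k$ cells of side $k^{-1/d}$. Call a cell $B$ light if $P(B)\le2^{-d-3}q/k$. If $B$ is light, the concentric cube $B'$ with half its side satisfies
\[
F(B')\le2^{-d-2}q/k,\qquad F_0(B')\ge2^{-d}q/k .
\]
By \eqref{eq:hell}, each light cell contributes at least $2^{-d-2}q/k$ to $d_H^2(f,f_0)$. So at most $k/2$ cells are light.

Applied to $[0,1]^d$ with a constant $q$, this gives (a). Now take $A=[x,x+1]\times[0,1]^{d-1}$, with $x>0$ chosen so that $\min_A\phi_v/3=2^{d+3}n^{-2\alpha_2}$. Every cell of $A$ that is not light contains an atom, which gives (b). We have $x^2\sim4v^2\alpha_2\log n$. Therefore $f_0\le n^{-2\alpha_2+o(1)}$ on the unit neighborhood $A^+$ of $A$, and \eqref{eq:hell} yields
\[
P(A)\le2F(A^+)\le n^{-2\alpha_2+o(1)} .
\]
This gives (c). Finally, $P_0(A)\ge n^{-4b_2v^2-o(1)}\ge n^{-\zeta}$.

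\emph{The case $\beta=\infty$.} Put $x_j=(1+v)^j$, $w_j\propto\exp(-x_j^2/v)$ and $h_0=v^2/10$. Take $f_0=\sum_{j\ge1}w_j\phi_{h_0}(\cdot-x_je_1)\in\calF_\infty$, where $e_1$ is the first basis vector. Condition (a) holds with $B_1=\Theta$ and $c_0=1/2$.

Let $j$ be the largest index with $w_j\ge9n^{-2\alpha_2}$, and let $x=(x_{j-1}+x_j)/2$. Consider the set $A=\{z_1>x\}\subset\Theta$ and the slabs
\[
S=\{|y_1-x_j|\le h_0\},\qquad S'=\{x\le y_1\le x+2h_0\}.
\]
For large $n$, every center of $f_0$ is at distance at least $vx_j/5$ from $S'$. Hence $F_0(S')\le2\exp(-2x_j^2/v^2)=o(w_j)$. Similarly $F_0(y_1>x)\le2w_j$, while $F_0(S)\ge w_j/2$.

If $P(A)=0$, then in either model the first marginal of $f$ is nonincreasing on $[x,\infty)$, so $F(S')\ge F(S)$. By \eqref{eq:hell} this forces
\[
2d_H(f,f_0)\ge\sqrt{F_0(S)}-\sqrt{F_0(S')}>\tfrac23\sqrt{w_j}\ge2n^{-\alpha_2}.
\]
So (b) holds on \eqref{eq:ball}. By \eqref{eq:hell} and the maximality of $j$,
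\[
P(A)\le2F(y_1>x)\le9w_j\le Cn^{-2\alpha_2/(1+v)^2},
\]
which gives (c). Finally, $x^2\le2v\log n+C$. Thus $P_0(A)\ge n^{-2b_2v-o(1)}$ in the location model, and $P_0(A)\ge n^{-o(1)}$ in the location-scale model, where $z$ has a Student law.
\end{proof}

The two bounds match, even when $R$ grows irregularly.

\begin{theorem}\label{th:main}
Assume (A), and let $\pi$ be any probability on $[0,1]$ that does not depend on $n$. In the location model with $0<\beta\le\infty$, and in the location-scale model with $\beta=\infty$,
\[
\alpha_\beta=\liminf_{n\to\infty}\frac{\log(1/\delta_n)}{\log n},
\]
where $\delta_n$ is given by \eqref{eq:R} and \eqref{eq:delta}.
\end{theorem}

\begin{proof}
Call the right-hand side $\alpha$. By \eqref{eq:delta} and the bound $R(n,1)\le Cn$, it lies in $[0,\beta/(2\beta+d)]$. Proposition~\ref{prop:rate} gives $\alpha_\beta\ge\alpha$. If $\alpha$ is the minimax exponent, we are done.

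Otherwise $d\alpha/\beta<1-2\alpha$. Take a small $\eta>0$ with $d(\alpha+\eta)/\beta<1-2\alpha$, and then a much smaller $\zeta>0$. Apply Proposition~\ref{prop:geo} with $\alpha_1=\alpha_2=\alpha+2\eta$ and, if $\beta<\infty$, with $\xi=(\alpha+\eta)/\beta$. Let $n$ run along a subsequence on which $\delta_n=n^{-\alpha+o(1)}$. Then $k/n=o(\delta_n^2)$ and, for finite $\beta$, also $k^{-2\beta/d}=o(\delta_n^2)$. So \eqref{eq:delta} forces $R(n,k)\ge n^{1-2\alpha-o(1)}$. By Proposition~\ref{prop:up}, the ball $E_n=\{d_H(f,f_0)\le n^{-\alpha-2\eta}\}$ satisfies
\[
\log\Pi(E_n)\le C+k+Cn^{1-2\alpha-4\eta+\zeta}-n^{1-2\alpha-\zeta-o(1)}\le-n^{1-2\alpha-2\zeta}.
\]

Now consider the smaller sample size $m=\lceil n^{1-\eta}\rceil$. By the definition of $\alpha$, we have $Z_m\le m^{1-2\alpha+o(1)}\le n^{1-2\alpha-3\zeta}$. By \eqref{eq:rem}, the posterior probability of $E_n$ given $m$ observations tends to zero. The radius of $E_n$ is at least $m^{-(\alpha+2\eta)/(1-\eta)}$. Hence $\alpha_\beta\le(\alpha+2\eta)/(1-\eta)$, and we let $\eta\to0$.
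\end{proof}

\section{Deterministic thresholds: an application to Dirichlet and Bessel mixtures}
\label{sec:det}

\subsection{The exponent}

To obtain explicit values we assume that both ends of the intensity have an index:
\begin{itemize}
\item[(B)] $\Lambda_s=s^{-\sigma+o(1)}$ as $s\to0$ and $H(x)=x^{\gamma+o(1)}$ as $x\to\infty$, where $0\le\sigma<1$ and $0\le\gamma\le1$.
\end{itemize}
The generalized gamma intensity, proportional to $s^{-1-\sigma}\e^{-\omega s}$ with $\omega>0$, has $\gamma=1$. For $\sigma=0$ it is the gamma intensity of the Dirichlet process. The stable intensity, with $\omega=0<\sigma$, has $\gamma=0$. The Bessel intensity $\kappa s^{-1}\e^{-\omega s}I_0(s)$ of Argiento et al.\ (2015) has $\sigma=0$. It has $\gamma=1$ for $\omega>1$, but $\gamma=0$ for $\omega=1$, when it decays like $s^{-3/2}$. These values of $\gamma$ follow from $\Prob(T>x)\ge1-\e^{-\Lambda_x}$ and Chernoff's bound. All these intensities satisfy (A); in the Bessel case, note that $\e^{-s}I_0(s)=\pi^{-1}\int_0^\pi\e^{-s(1-\cos t)}dt$ is decreasing.

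We have $(1-\e^{-1})\Lambda_{\max(\eps,1/u)}\le\psi_\eps(u)\le\min(\Lambda_\eps,\psi_0(u))$. Under (B), $\psi_0(u)=u\int_0^\infty\e^{-us}\Lambda_sds=u^{\sigma+o(1)}$. Therefore, uniformly in $\eps\in[0,1]$ and $1\le k\le n$,
\begin{equation}\label{eq:X}
k+R_\eps(n,k)=n^{o(1)}\inf_{1\le u\le n}\max(X_1,X_2,X_3),
\end{equation}
where
\[
X_1=\min(u,1/\eps)^\sigma,\qquad X_2=k\max(1,\eps u),\qquad X_3=k\big(n/(ku)\big)^\gamma .
\]

In this setting the lower bound holds along the whole sequence and, for finite $\beta$, in total variation. We call the exponent $\alpha$ \emph{sharp} if for every $\eta>0$ there is an $f_0\in\calF_\beta$ such that
\[
\E_0\,\Pi\big(\Delta(f,f_0)\le n^{-\alpha-\eta}\mid Y\big)\to0,
\]
where $\Delta$ is the $L^1$ distance if $\beta<\infty$ and $\Delta=d_H$ if $\beta=\infty$. For finite $\beta$, a sharp contraction exponent is exact for both distances.

\begin{proposition}\label{prop:sharp}
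Let $\pi$ possibly depend on $n$. Let $r,\gamma>0$, $a\ge0$ and $0<\alpha<\beta/(2\beta+d)$ satisfy
\begin{equation}\label{eq:bal}
1-2\alpha=r\Big(1-a+\frac{d\alpha}{\beta\gamma}\Big).
\end{equation}
Suppose that $\delta_n\le n^{-\alpha+o(1)}$ and that, uniformly in $1\le k\le n\le m\le n^2$,
\begin{equation}\label{eq:grow}
k+R(m,k)\ge n^{-o(1)}\big(mn^{-a}k^{1/\gamma}\big)^r .
\end{equation}
Then $\alpha_\beta=\alpha$, and this exponent is sharp.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:rate} it is enough to prove sharpness. Put $Z=n^{1-2\alpha}$, so that $Z_n\le Zn^{o(1)}$. Take $\eta>0$ small and $\zeta>0$ much smaller.

If $\beta=\infty$, use Proposition~\ref{prop:geo} with $\alpha_1=\alpha_2=\alpha+\eta$, and Proposition~\ref{prop:up} with $m=n^{1+\eta}$. The log prior probability of the Hellinger ball of radius $n^{-\alpha-\eta}$ is at most $CZ-Zn^{r\eta-\zeta-o(1)}$. So \eqref{eq:rem} applies.

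If $\beta<\infty$, use $\alpha_1=\alpha+\eta$, $\alpha_2=\alpha-\zeta$, $\xi=(\alpha+\eta/2)/\beta$ and $m=n$. Then $k=o(Z)$, and the log prior probability of \eqref{eq:ball} is at most
\[
CZn^{3\zeta}-Zn^{rd\eta/(2\beta\gamma)-\zeta-o(1)} .
\]
By \eqref{eq:rem}, its posterior probability tends to zero. By Proposition~\ref{prop:rate}, the Hellinger constraint in \eqref{eq:ball} has posterior probability tending to one, so it can be dropped.
\end{proof}

\begin{theorem}\label{th:det}
Assume (A) and (B), in either setting of Theorem~\ref{th:main}. Let the threshold be $\eps_n=\eps n^{-a}$, with $0<\eps\le1$ and $a\ge0$, and put
\[
\alpha=\min\Big\{\frac\beta{2\beta+d},\ \frac{\beta(1+a\gamma)}{2\beta(1+\gamma)+d}\Big\}.
\]
Suppose that $a\sigma\le1-2\alpha$, which always holds if $a=0$ or $\sigma=0$. Then $\alpha_\beta=\alpha$, and this exponent is sharp whenever it is below $\beta/(2\beta+d)$. In particular, if $\gamma=1$, every fixed positive threshold gives $\alpha_\beta=\beta/(4\beta+d)$.
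\end{theorem}

\begin{proof}
Put $Z=n^{1-2\alpha}$ and $k=\lceil n^{d\alpha/\beta}\rceil\le2Z$. By assumption, $X_1\le\eps_n^{-\sigma}\le CZ$ for every $u$.

If $\alpha$ is the minimax exponent, then $\gamma=0$ or $a\ge2\beta/(2\beta+d)$. Take $u=1$ in the first case and $u=n/k$ in the second. Then $X_2,X_3\le CZ$, and Proposition~\ref{prop:rate} concludes.

Otherwise $\gamma>0$, and \eqref{eq:bal} holds with $1/r=1+1/\gamma$. The choice $u=Z/(k\eps_n)$ gives $n/(ku)\asymp(Z/k)^{1/\gamma}$. So $u\in[1,n]$ for large $n$, and $X_2,X_3\le CZ$. Hence $\delta_n\le n^{-\alpha+o(1)}$. Conversely, for any $k$ and $u$, and with $m$ in place of $n$ in \eqref{eq:X}, we have $X_2X_3^{1/\gamma}\ge m\eps_nk^{1/\gamma}$. This gives \eqref{eq:grow}, and Proposition~\ref{prop:sharp} applies.
\end{proof}

For the Dirichlet process, and for the Bessel process with $\omega>1$, the threshold $n^{-a}$ thus preserves the minimax exponent exactly when $a\ge2\beta/(2\beta+d)$. It does so for all $\beta$ at once exactly when $a\ge1$. Within the Bessel family, $\omega=1$ is the only value for which a fixed threshold loses no power of $n$.

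The loss is not confined to the densities built in Proposition~\ref{prop:geo}. The next result applies, for instance, to the logistic density, which satisfies the H\"older conditions of Section~\ref{sec:prel} for every $\beta$.

\begin{proposition}
Consider the location model with $d=1$, a fixed $\eps\in(0,1]$, and an intensity satisfying (A) and (B) with $\gamma=1$. Let $f_0\in\calF_\beta$ for every finite $\beta$, and let $\log F_0((x,\infty))\sim-\lambda x$ as $x\to\infty$, for some $\lambda>0$. Then, for every $\eta>0$,
\[
\E_0\,\Pi\big(n^{-1/4-\eta}<d_H(f,f_0)\le n^{-1/4+\eta}\mid Y\big)\to1 .
\]
\end{proposition}

\begin{proof}
Taking $\beta$ large in Theorem~\ref{th:det} and its proof gives the upper bound, and also $Z_n\le n^{1/2+\eta/2}$. Choose $A=(x,\infty)$ with $F_0(A)=n^{-1/2-\eta}$. Suppose that $d_H(f,f_0)\le n^{-1/4-\eta}$. Since $f\le1/h$, the bandwidth is then bounded by a constant.

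If $P(A)=0$, the $F$-mass to the right of $x+(\log n)^{2/3}$ is smaller than any power of $n$. The $F_0$-mass there is $n^{-1/2-\eta+o(1)}$, which contradicts \eqref{eq:hell}. So $0<P(A)\le2F(A)\le8n^{-1/2-\eta}$, and therefore $\mu(\Theta)>\eps n^{1/2+\eta}/8$. By the Cauchy--Schwarz step of Proposition~\ref{prop:up}, this event has prior probability at most $\exp(-n^{1/2+\eta-o(1)})$. We conclude by \eqref{eq:rem}.
\end{proof}

\subsection{A truncation that loses no power of $n$}

The loss is caused by the gap between zero and the smallest possible jump. One can close the gap by flattening the intensity below $\eps$. This adds only $\eps\rho(\eps)$ atoms on average. The jumps remain iid, so the prior stays within the class for which Argiento and De Iorio (2022) give conditional samplers. Smooth cutoffs have been used for computational reasons by Lee et al.\ (2016).

\begin{proposition}
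Assume (A) and fix $\eps\in(0,1]$. In the construction \eqref{eq:P}, replace $\rho\,\mathbb I_{(\eps,\infty)}$ by $\min(\rho,\rho(\eps))$, and $\Lambda_\eps$ by its integral. Then, in either setting of Theorem~\ref{th:main}, the posterior contracts at the Hellinger rate $n^{-\beta/(2\beta+d)}(\log n)^C$, uniformly over $\calF_\beta(L)$.
\end{proposition}

\begin{proof}
Repeat Steps 2 and 3 of the proof of Proposition~\ref{prop:low} with $u=n$, $s=2$ and $v_j=w_j$. The new intensity is finite and at least $\rho(3)$ on $(0,3]$. Hence $\Prob(\Omega)\ge\e^{-C\ell k}$, $\E\,\e^{-nT'}\ge c$ and $\E\,\e^{-nJ_0}\ge c/n$. So Proposition~\ref{prop:low} holds with $R=0$. Propositions~\ref{prop:ev} and~\ref{prop:rate} use only this bound and $\E(P)=P_0$.
\end{proof}

\section{Random thresholds: an application to generalized gamma mixtures}
\label{sec:rand}

We now let the data choose the threshold. Call $\pi$ \emph{thick} if it does not depend on $n$ and $\pi([x/2,x])\ge x^b$ for some $b>0$ and all small $x$. Uniform and beta priors on an interval $(0,\eps_0)\subset[0,1]$ are thick.

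\begin{theorem}\label{th:rand}
Assume (A) and (B), in either setting of Theorem~\ref{th:main}, and let $\pi$ be thick. If $\sigma\gamma=0$ or $\beta\le d/(2\sigma)$, then $\alpha_\beta=\beta/(2\beta+d)$, and the same holds for $\eps=0$. In all other cases:
\begin{enumerate}
\item the contraction exponent is sharp and equals
\[
\alpha=\frac{\beta(\sigma+\gamma)}{2\beta(\sigma+\gamma+\sigma\gamma)+d\sigma}<\frac\beta{2\beta+d};
\]
\item no prior on $\eps\in[0,1]$ that does not depend on $n$ has a larger exponent, and the untruncated process has the strictly smaller exponent
\[
\alpha'=\frac{\beta(\sigma+\gamma-\sigma\gamma)}{2\beta(\sigma+\gamma)+d\sigma(1-\gamma)};
\]
\item with $a^*=(1-2\alpha)/\sigma$, for every $\eta>0$ the density $f_0$ in the definition of sharpness can be chosen so that also
\[
\E_0\,\Pi\big(n^{-a^*-\eta}\le\eps\le n^{-a^*+\eta}\mid Y\big)\to1 .
\]
\end{enumerate}
\end{theorem}

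\begin{proof}
If $x$ is a negative power of $n$, thickness gives $R\le C\log n+\sup_{x/2\le\eps\le x}R_\eps$.

For the first assertion take $k=\lceil n^{d/(2\beta+d)}\rceil$ and $\eps\le1/n$. In \eqref{eq:X}, choose $u=1$ if $\gamma=0$ and $u=n/k$ otherwise. All three terms are then at most $k$, so $\delta_n\le n^{-\beta/(2\beta+d)+o(1)}$. From now on $\sigma\gamma>0$ and $2\beta\sigma>d$. The latter inequality is equivalent to $\alpha<\beta/(2\beta+d)$.

1. Put $1/r=1/\sigma+1+1/\gamma$. Then \eqref{eq:bal} holds with $a=0$. For all $\eps$, $u$ and $k$ we have the identity
\begin{equation}\label{eq:prod}
X_1^{1/\sigma}X_2X_3^{1/\gamma}=nk^{1/\gamma}.
\end{equation}
Hence $\max_iX_i\ge(nk^{1/\gamma})^r$, and \eqref{eq:grow} holds with $a=0$ for every $\pi$.

For the upper bound put $Z=n^{1-2\alpha}$ and $k=\lceil n^{d\alpha/\beta}\rceil$, so that $Z^{1/r}\asymp nk^{1/\gamma}$. Take $\eps\in[Z^{-1/\sigma}/2,Z^{-1/\sigma}]$ and $u=Z^{1+1/\sigma}/k$. Then $n/(ku)\asymp(Z/k)^{1/\gamma}$, so $u\in[1,n]$ for large $n$, and each $X_i$ is at most $CZ$. Thus $\delta_n\le n^{-\alpha+o(1)}$, and Proposition~\ref{prop:sharp} applies.

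2. For every $\pi$, \eqref{eq:grow} and \eqref{eq:delta} give $\delta_n\ge n^{-\alpha-o(1)}$. Optimality then follows from Theorem~\ref{th:main}.

For $\eps=0$ we have $X_2=k$. Put $1/r'=1/\sigma+1/\gamma$ and $X=(nk^{1/\gamma-1})^{r'}$. By \eqref{eq:prod}, $\max(X_1,X_3)\ge X$. Taking $u=X^{1/\sigma}$ if $X\ge k$, and $u=n/k$ otherwise, shows that $k+R_0(n,k)=n^{o(1)}(k+X)$. By Theorem~\ref{th:main}, the exponent is the minimum of $\beta/(2\beta+d)$ and the solution of
\[
1-2\alpha'=r'\{1+(1/\gamma-1)d\alpha'/\beta\}.
\]
This solution is the stated value. Clearing denominators shows that $\alpha-\alpha'$ has the sign of $\sigma\gamma^2(2\sigma-d/\beta)$, which is positive.

3. Take $\vartheta>0$ much smaller than $\eta$, and $\zeta>0$ much smaller than $\vartheta$ and small enough for Proposition~\ref{prop:sharp}. Use Proposition~\ref{prop:geo} with $\alpha_1=\alpha_2=\alpha-\zeta$ and, if $\beta<\infty$, with $\xi=(\alpha-2\zeta)/\beta$. The event \eqref{eq:ball} then has posterior probability tending to one, and $nk^{1/\gamma}=Z^{1/r}n^{O(\zeta)}$.

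Suppose that $\max_iX_i\le Zn^\vartheta$ for some $u$. By \eqref{eq:prod}, each $X_i$ equals $Zn^{O(\vartheta)}$. Since $Z/k$ is at least a fixed positive power of $n$, it follows for small $\vartheta$ that $X_2>k$. Therefore $\eps u>1$ and $\eps^{-\sigma}=X_1=Zn^{O(\vartheta)}$, so $\eps$ lies in the stated interval.

For every $\eps$ outside that interval we thus have $R_\eps(n,k)\ge Zn^{\vartheta-o(1)}$. By the conditional bound in Proposition~\ref{prop:up}, the prior probability that \eqref{eq:ball} holds with such an $\eps$ is at most $\exp\{CZn^{3\zeta}-Zn^{\vartheta-\zeta-o(1)}\}$. We conclude by \eqref{eq:rem}.
\end{proof}

As an example, take the normalized inverse-Gaussian process, for which $\sigma=1/2$ and $\gamma=1$, in the conjugate location-scale model. Over $\calF_\infty$ the Hellinger exponent is $1/4$ with a fixed threshold, $1/3$ with no truncation, and $3/8$ with a uniform prior on the threshold. In the last case $a^*=1/2$: at the least favorable densities the posterior keeps $\eps$ close to $n^{-1/2}$ on the logarithmic scale.

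\section{Discussion}
\label{sec:disc}

The threshold of an $\eps$-NormCRM acts as a regularization parameter. A fixed threshold costs a power of $n$ under exponential tempering, whereas a random one can gain a power of $n$ over the process it was meant to approximate. The first effect is a large-sample one. For $\gamma=1$ the extra cost is of order $\sqrt{kn\eps}$, which exceeds $k$ only when $n\eps>k$. There is therefore no conflict with the good fits reported by Argiento et al.\ (2015) for $\eps=10^{-6}$ and $n\le1000$.

Our upper bounds hold up to logarithmic factors, but our lower bounds identify only the power of $n$. The comparison with $\eps=0$ concerns the Hellinger distance, and we claim no $L^p$ lower bound for the untruncated process. When $\sigma>0$, Theorem~\ref{th:det} does not cover deterministic thresholds that vanish faster than $n^{-a^*}$; for these we prove only the upper bound of Proposition~\ref{prop:rate}. In particular, the optimality in Theorem~\ref{th:rand} is not asserted against priors that depend on $n$. Location-scale mixtures at finite smoothness and covariate-dependent models are not treated. Propositions~\ref{prop:up} and~\ref{prop:low} do not involve the kernel, and so remain available for those problems.

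\begin{center}\textbf{APPENDIX: DETAILS ON APPROXIMATION BY GAUSSIAN MIXTURES}\end{center}

Recall that $Q=[-M,M]^d$ with $M=(\log n)^{2L}$. The following lemma is a local version of the moment matching argument of Ghosal and van der Vaart (2001).

\begin{lemma}\label{lem}
There is a $C$ such that the following holds for all large $n$ and all $h_0\in[1/n,1]$, with $D=h_0^{-d}(\log n)^C$.
\begin{itemize}
\item[(a)] For every probability $G$ on $2Q$ there is a probability $G'$ on $2Q$, with at most $D$ atoms, such that $|\phi_{h_0}*G-\phi_{h_0}*G'|\le n^{-3}$ on $Q$.
\item[(b)] The functions $\int\phi_h(\cdot-z)G(dz,dh)$, with $G$ a subprobability on $\Rea^d\times[h_0,\infty)$, fall into at most $\e^D$ classes of uniform diameter at most $n^{-3}$ on $Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Each function in (b) is entire. It is bounded by $Ch_0^{-d}$ where all imaginary parts are at most $h_0$ in modulus. Cover $Q$ by at most $(3M/h_0)^d$ cubes of side $h_0$. By Cauchy's estimates, the Taylor coefficients at each center satisfy $|c_j|h_0^{|j|}\le Cn^d$. Keeping the terms with $\max_ij_i<l$ leaves an error of at most $Cn^d2^{-l}$ on the cube. This is below $n^{-4}$ for some $l\le C\log n$.

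So each function is determined on $Q$, up to $n^{-4}$, by at most $(3Ml/h_0)^d$ coefficients, which are integrals of continuous functions against $G$. Part (a) follows from Carath\'eodory's theorem. Part (b) follows by rounding the numbers $c_jh_0^{|j|}$ to a grid of mesh $n^{-4}$.
\end{proof}

\noindent\emph{The density \eqref{eq:f0} belongs to $\calF_\beta$.} Only \eqref{eq:class} needs proof, and only for $h\le v/2$. With $s^2=v^2-h^2$, a Gaussian integral gives
\[
\int\phi_h(y-z)\,\phi_s(z)\cos(\lambda v^2z_1/s^2)\,dz=\phi_v(y)\cos(\lambda y_1)\,\e^{-\lambda^2h^2v^2/(2s^2)} .
\]
For $\lambda h\le1$ the last factor exceeds $1/2$. Since $2\sum a_j<1$, the function in \eqref{eq:f0}, with the sum restricted to $2^j\le1/h$, is the convolution of $\phi_h$ with a positive function. The omitted terms are at most $h^\beta\phi_v/2$ in absolute value. After normalization this gives \eqref{eq:class}.

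\medskip
\noindent\emph{The minimax bound.} Let $\beta<\infty$. Let $w$ be supported in the unit cube, with integral zero and a small $\beta$-H\"older norm. Choose a bounded, compactly supported $K$ with $\int K=1$ such that $K*\phi_1$ has vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $K_h=h^{-d}K(\cdot/h)$. For $h\le1/2$, the function $\phi_{\sqrt{1-h^2}}+K_h*w$ is a density. Its convolution with $\phi_h$ differs from $\phi_1+w$ by at most $Ch^\beta\phi_1$. Hence all such densities $\phi_1+w$ lie in a single class $\calF_\beta(L)$.

These perturbations give the classical lower bound of order $n^{-\beta/(2\beta+d)}$ for the Hellinger error of any estimator (see Yang and Barron, 1999). For $\beta=\infty$, the family $\phi_1(\cdot-z)$, $|z|\le1$, gives the bound $n^{-1/2}$. A posterior that contracts uniformly at some rate yields an estimator with that rate (Ghosal et al., 2000, Theorem 2.5). Therefore $\alpha_\beta\le\beta/(2\beta+d)$.

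\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Argiento, R., Bianchini, I. and Guglielmi, A. (2015). A priori truncation method for posterior sampling from homogeneous normalized completely random measure mixture models. arXiv:1507.04528.
\item Argiento, R., Bianchini, I. and Guglielmi, A. (2016). A blocked Gibbs sampler for NGG-mixture models via a priori truncation. \emph{Statistics and Computing} 26, 641--661.
\item Argiento, R. and De Iorio, M. (2022). Is infinity that far? A Bayesian nonparametric perspective of finite mixture models. \emph{Annals of Statistics} 50, 2641--2663.
\item Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.
\item Campbell, T., Huggins, J. H., How, J. P. and Broderick, T. (2019). Truncated random measures. \emph{Bernoulli} 25, 1256--1288.
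\item Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electronic Journal of Statistics} 2, 1281--1299.
\item Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics} 28, 500--531.
\item Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Annals of Statistics} 29, 1233--1263.
\item Ishwaran, H. and James, L. F. (2001). Gibbs sampling methods for stick-breaking priors. \emph{Journal of the American Statistical Association} 96, 161--173.
\item James, L. F., Lijoi, A. and Pr\"unster, I. (2009). Posterior analysis for normalized random measures with independent increments. \emph{Scandinavian Journal of Statistics} 36, 76--97.
\item Kruijer, W., Rousseau, J. and van der Vaart, A. W. (2010). Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electronic Journal of Statistics} 4, 1225--1257.
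\item Lee, J., James, L. F. and Choi, S. (2016). Finite-dimensional BFRY priors and variational Bayesian inference for power law models. \emph{Advances in Neural Information Processing Systems} 29.
\item Lee, J., Miscouridou, X. and Caron, F. (2019). A unified construction for series representations and finite approximations of completely random measures. arXiv:1905.10733.
\item Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. and Broderick, T. (2020). Independent finite approximations for Bayesian nonparametric inference. arXiv:2009.10780.
\item Regazzini, E., Lijoi, A. and Pr\"unster, I. (2003). Distributional results for means of normalized random measures with independent increments. \emph{Annals of Statistics} 31, 560--585.
\item Scricciolo, C. (2014). Adaptive Bayesian density estimation in $L^p$-metrics with Pitman--Yor or normalized inverse-Gaussian process kernel mixtures. \emph{Bayesian Analysis} 9, 475--520.
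\item Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika} 100, 623--640. Numbering as in arXiv:1109.6406.
\item van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Annals of Statistics} 36, 1435--1463.
\item Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics} 23, 339--362.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics} 27, 1564--1599.
\end{list}

\end{document}
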